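# Cost Descent in Spherical and Conical Trust Regions: Exponential Lower Bounds and a Polynomial Algorithm

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study interior algorithms for linear programming that use no potential function and only reduce the cost in a trust region. The region is either Dikin's sphere or the cone generated by it. We construct problems and starting points of bit length polynomial in $m$ on which the cost is not halved in $2^m$ iterations. This holds for the affine scaling method with any fixed radius below one or any fixed fraction of the step to the boundary. It also holds for conical steps of any constant length below one, including steepest descent for the cost in the cone. The starting points are close to the boundary. In contrast, an algorithm that moves the fraction $1/(4n)$ of the way to the minimizer in the conical region needs only $O(n^2L)$ iterations, for $n$ variables and input length $L$. It starts from any interior point, decreases the cost monotonically, and requires neither lower bounds nor a compact optimal set. Iterations are counted in exact arithmetic.

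Keywords: affine scaling, conical projection methods, linear programming, lower bounds, polynomial algorithms

## 1. Introduction

The simplest interior method for linear programming scales the current point to $e=[1,\dots,1]'$, minimizes the cost in a sphere around it, and repeats. This is the affine scaling method of Dikin [5], rediscovered in [3], [17]. Gonzaga [8] observed that the sphere can be replaced by the cone that it generates, and derived the steepest descent direction for the cost in this larger region. Related subproblems and monotone methods appear in [14], [2]. He used the direction only under the control of Karmarkar's potential function [10], and argued informally that cost minimization in such regions cannot take the place of a barrier.

The complexity of these pure cost descent methods has been poorly understood. Affine scaling converges when each step covers a fixed fraction, at most $2/3$, of the distance to the boundary [16], and it can fail for the fraction $0.999$ [11]. Primal-dual variants are polynomial from well centered points [13], [9]. Megiddo and Shub [12] showed that trajectories started near the boundary of a Klee-Minty cube can pass near all its vertices. Their analysis is asymptotic in the distance to the boundary. As far as we know, it has not been turned into a lower bound for finite steps in terms of the input length, starting point included. The long central paths of [1] require data of exponential length.

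This paper proves that affine scaling, with short or long steps, is not polynomial, and that conical cost descent with steps of constant length is not polynomial either. It also proves that conical cost minimization becomes polynomial when the step is shortened by a factor of order $n$. Spherical steps of that same length remain exponential. Conical projection is therefore enough by itself to obtain a polynomial algorithm.

The obstacle to a lower bound is the second order error of a finite step. Each corner turned by the iterates pushes them closer to the facets that meet there. These errors compound over exponentially many corners, and can overwhelm any separation of scales of polynomial bit length. Our examples fold the feasible set in the manner of [4] and add one equation that keeps the errors in balance. The balancing is similar in spirit to that used against Zadeh's pivot rule [6]. The polynomial bound uses a logarithmic divergence of the kind studied in [15], in an argument modelled on those for multiplicative proximal methods [7].

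Section 2 states the problem, and section 3 presents the algorithms and the two theorems. Section 4 constructs the hard problems and section 5 studies the steps taken on them. Section 6 proves both theorems.

## 2. The Linear Programming Problem

We use the format of [8]:

$$\text{minimize } c'x\quad\text{subject to}\quad Ax=0,\quad a'x=1,\quad x\ge0, \tag{P}$$

where $x\in R^n$ and $a\ge0$. A problem in standard form is brought to this format by adding a variable fixed at 1. We assume that a feasible $x^0>0$ is given and that the cost is not constant on the feasible set. The norm $\|\cdot\|$ is Euclidean.

Given a feasible $x>0$, let $X=\operatorname{diag}(x)$, and let $c_p,a_p$ be the orthogonal projections of $Xc,Xa$ onto $Null(AX)$. Then

$$e'c_p=c'x,\qquad e'a_p=1,\qquad \|a_p\|\le\|Xa\|\le1,$$

and $c_p-\zeta a_p\ne0$ for every $\zeta$. If $h\in Null(AX)$ and $e+h>0$, the *conical projection* $X(e+h)/(1+a_p'h)$ is feasible. The *conical trust region* of radius $\rho\in(0,1)$ consists of these points for $\|h\|\le\rho$. Dikin's sphere is the subset with $a_p'h=0$.

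**2.1 Lemma:** The minimum cost $\zeta$ in the conical trust region is the unique solution of $c'x-\zeta=\rho\|c_p-\zeta a_p\|$. It is attained at

$$h=-\rho\,\frac{c_p-\zeta a_p}{\|c_p-\zeta a_p\|},\qquad\text{and}\qquad e'h=-\rho^2. \tag{1}$$

*Proof:* The minimum of $(c_p-\zeta a_p)'(e+h)$ over the ball is zero. This gives the equation and (1). The solution is unique because $\rho\|a_p\|<1$. ∎

## 3. The algorithms

All the methods follow one model.

**3.1 Algorithm:** Given a feasible $x^0>0$, repeat for $k=0,1,\dots$

- (scaling) Compute $X,c_p,a_p$ at $x^k$.
- (step) Choose $\zeta$ and $\alpha>0$, and set $\Delta:=-\alpha(c_p-\zeta a_p)$.
- (conical projection) Set $x^{k+1}:=X(e+\Delta)/(1+a_p'\Delta)$.

We consider three kinds of step.

- A *spherical step* takes $\zeta=a_p'c_p/\|a_p\|^2$, so that $a_p'\Delta=0$. This is affine scaling. Its short step version fixes $\|\Delta\|$, and its long step version fixes $\min_j\Delta_j$.
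- A *conical steepest descent step* takes $\zeta=c'x^k$, so that $e'\Delta=0$. This is the direction of [8, section 5.4].
- A *conical trust region step* is $\Delta=\theta h$, with $h$ given by (1) and $0<\theta\le1$.

**3.2 Theorem:** Fix $\lambda\in(0,1)$. For every sufficiently large integer $m$ there are a problem (P) and a feasible $x^0>0$, of total bit length polynomial in $m$, with compact feasible set and optimal value 0, such that

$$c'x^k\ge\tfrac12\,c'x^0\qquad\text{for all }k\le2^m$$

in each of the following cases.

(a) All steps are spherical, and $\|\Delta\|_\infty\le r\le\|\Delta\|$ for one fixed $r\in(0,\lambda]$, however small.

(b) All steps are spherical, with $\Delta\ge-\lambda e$ and $\|\Delta\|\ge1/m$.

(c) All steps are conical, of either kind, with $\|\Delta\|_\infty\le\lambda$ and $\|\Delta\|\ge1/m$.

Within these limits the step lengths are arbitrary. For case (a) alone, $n=8m$ variables suffice.

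**3.3 Theorem:** Use conical trust region steps with a fixed $\rho\in(0,1)$ and $\theta=1/(4n)$. Then the cost decreases strictly. Let $\bar x$ be any feasible point with $c'\bar x<c'x^0$, let $B=\max\{1,\frac1n\sum_j\bar x_j/x^0_j\}$, and let $\varepsilon\in(0,1)$. Then

$$c'x^k-c'\bar x\le\varepsilon\,(c'x^0-c'\bar x)\qquad\text{whenever}\qquad k\ge\frac{20\,n^2}{\rho^2(1-\rho)}\log\frac{2B}{\varepsilon}.$$

Suppose that (P) has an optimal solution and that the data and $x^0$ have length $L$. An optimal vertex has $\log B=O(L)$, so precision $2^{-O(L)}$ is reached in $O(n^2L)$ iterations. By case (a), spherical steps of the same length $\rho/(4n)$ can need more than $2^{n/8}$ iterations.

## 4. A family of hard problems

Let $N=m^5$. For case (a) alone we may take $N=m$. Define

$$M=m+N-1,\qquad T=2^m,\qquad Z=2NT,\qquad\kappa=2^{-m^2},$$

$$\kappa_j=\kappa^{\min\{j,\,m+1\}}\quad(1\le j\le M),\qquad\kappa_0=\kappa^{m+2}.$$

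**Conventions.** The letter $C$ and the symbol $O(\cdot)$ refer to constants that depend only on $\lambda$, and $m$ is large. The letter $\nu$ denotes a number, different at each occurrence and of either sign, with $|\nu|\le\kappa\exp(Cm)$. A sum of $T$ such numbers is again of this form, as is the product of one by $\exp(Cm)$.

### The feasible set

The variables are $z,w_1,\dots,w_M,q_1,\dots,q_M$. With $w_0=z$, define the affine functions

$$p_j=w_{j-1}-Z/2^j\quad(1\le j\le m),\qquad p_{m+l}=w_m-2l\quad(1\le l<N),$$

$$p_0=1-w_m+\sum_{l=1}^{N-1}(-1)^{l+1}(w_{m+l}+p_{m+l}).$$

The problem is to minimize $Z-z$ subject to

$$x_{j\sigma\tau}:=\kappa_j(w_j-\sigma p_j)-\tau q_j\ge0\qquad(1\le j\le M;\ \sigma,\tau=\pm1), \tag{2}$$

$$\sum_{j=1}^Mq_j=\kappa_0p_0, \tag{3}$$

$$z\ge0,\qquad Z-z\ge0,\qquad 2MZ-\sum_{j=1}^Mw_j\ge0. \tag{4}$$

We call each inequality a *facet*. The four facets with index $j$ form *cell* $j$, and the two with a given $\tau$ form a *side* of it. Cell $j$ states that $w_j\ge|p_j|+|q_j|/\kappa_j$. Hence the feasible set $S$ is compact, and on it $|p_0|\le7MZ$ and every slack is at most $1/\kappa$.

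The choices $z=Z$, $w_j=|p_j|+1$ and $q_j=\kappa_0p_0/M$ are feasible, so the optimal value is 0.

We identify a point with its vector $x$ of $n_0=4M+3$ slacks. To obtain the format (P), we append $J\ge1$ variables fixed at 1 and use the first to make the equations homogeneous. In cases (a) and (b) any $J$ will do, and $N=m$, $J=1$ gives $n=8m$. For case (c), $J$ is chosen in section 5.

### The folded path

Let $\bar p_j(z)$ and $\bar w_j(z)$ be the functions obtained by setting $w_j=|p_j|$ for $j=1,\dots,M$ in turn.

**4.1 Lemma:** Each integer in $(0,Z)$ is a zero of exactly one of $\bar p_0,\dots,\bar p_M$, and there are no other zeros in $[0,Z]$. The zeros of $\bar p_0$ are the odd integers. Each $\bar p_j$ changes sign at its zeros, and $|\bar p_j(z)|$ is the distance from $z$ to the nearest of them. For $j\ge1$, $\bar p_j$ has at most one zero in each interval $(2Nl,2N(l+1)]$.

*Proof:* By induction on $j\le m$, $\bar w_j$ is the distance to the odd multiples of $Z/2^j$. Together these are all the multiples of $2N$ in $(0,Z)$. Between consecutive multiples of $2N$, $\bar w_m$ traverses $[0,2N]$ once, with slope $\pm1$. The function $\bar p_{m+l}$ vanishes where $\bar w_m=2l$. The function $\bar p_0$ interpolates linearly the values $(-1)^l$ at $\bar w_m=2l$. ∎

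A *pattern* is a choice of signs $(\sigma_1,\dots,\sigma_M,\tau)$, and we write $\sigma_0=\tau$. A feasible point is *close* to the pattern if $x_{j\sigma_j\tau}\le\kappa^{3m}$ for all $j\ge1$.

**4.2 Lemma:**

(i) At a point close to a pattern, $w_j=\bar w_j(z)+\nu$, $p_j=\bar p_j(z)+\nu$ and $\sigma_j\bar p_j(z)\ge-|\nu|$ for all $j\ge0$.

(ii) Suppose that all points of a segment are close to two patterns that differ only in $\tau$. Then each slack varies along the segment by at most $|\nu|\kappa^{m+3}$.

*Proof:* The other facets of cell $j$ give $\tau q_j\ge-\kappa^{3m}/2$ and $\kappa_j\sigma_jp_j\ge-\kappa^{3m}/2$. By (3),

$$\kappa_0\tau p_0\ge-M\kappa^{3m},\qquad\sum_j|q_j|\le\kappa_0|p_0|+M\kappa^{3m}.$$

Thus $0\le w_j-|p_j|\le(\kappa^{3m}+|q_j|)/\kappa_j=\nu$, and (i) follows from the recursive definitions.

In (ii), $|q_j|\le\kappa^{3m}$ for all $j$. Hence $p_0$ and all $w_j-|p_j|$ have the form $\nu\kappa^{m+3}$, and so do $\bar p_0(z)$ and all $w_j-\bar w_j(z)$. In particular $z$ stays within $|\nu|\kappa^{m+3}$ of one odd integer. ∎

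**4.3 Lemma:** The face of $S$ on which the $M$ slacks of a pattern vanish has at most $(M+1)(M+3)$ vertices.

*Proof:* On this face $w$ is determined by $(z,q)$, which is subject to (3). By lemma 4.2 the last facet of (4) is not active. The other inequalities reduce to $\tau q_j\ge0$, $\sigma_jp_j\ge0$ and $0\le z\le Z$, and at least $M$ of these are active at a vertex.

By lemmas 4.1 and 4.2, at most one of $p_1,\dots,p_M,z,Z-z$ vanishes. So at most one $q_j$ is nonzero. Counting the possible active sets gives the bound. ∎

### Loads and the starting point

The *load* of a facet $f$ is $s_f=1/x_f$. Define

$$L_j^\tau=\sum_\sigma s_{j\sigma\tau},\qquad L_j=L_j^++L_j^-,\qquad L^\tau=\min_jL_j^\tau,\qquad R=L^++L^-.$$

Note that $L_j\ge R$ for every $j$.

Choose a power of two $H\ge\kappa^{-9m}$ such that every nonzero slack at a vertex of $S$ exceeds $4n_0/H$. By Cramer's rule, $\log H$ can be taken polynomial in $m$. The starting point is

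$$z=1,\qquad w_j=|p_j|+H^{-2}/\kappa_j\quad(j=1,\dots,M),\qquad q_j=\kappa_0p_0/M.$$

Since $\bar p_0(1)=0$, we have $q_j=\nu H^{-2}$. The point is therefore interior, and $L_j^\tau=(1+\nu)H^2$ for all $j,\tau$. Its bit length is polynomial in $m$.

We shall show that $R$ stays large, which holds the iterates on the folded path. The danger is that $L_j/R$ grows each time $p_j$ changes sign. Equation (3) compensates for this, because each of the many sign changes of $p_0$ increases $R$ at least a fixed fraction as much as any $L_j$.

## 5. Variation of the loads

In cases (b) and (c) put $r=1/m$. In case (a), if $r<1/(2T)$ then $c'x^k\ge(1-r)^Tc'x^0\ge c'x^0/2$ for $k\le T$, since the cost is one of the slacks. We may thus assume that $r\ge1/(2T)$. Only the first $T$ steps are considered.

The components of $\Delta$ on the $J$ fixed variables all equal $\beta=a_p'\Delta$, which is zero for spherical steps. For case (c), let

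$$\eta=\frac1{16\,m^{25}\log H},\qquad J=\lceil(n_0+1)/\eta\rceil.$$

Conical steps have $|e'\Delta|\le1$, so $|\beta|\le(n_0+1)/J\le\eta$ and $J\beta^2\le r^2/2$.

From now until the end of section 6.1, $\Delta$ denotes only the $n_0$ slack components. We write $\hat x$ for the next iterate. In all cases

$$\hat x_f=x_f\,\frac{1+\Delta_f}{1+\beta},\qquad\Delta_f\ge-\lambda,\qquad\|\Delta\|\ge r/2,\qquad|\beta|\le\eta. \tag{5}$$

Put $\delta_f=-s_f\Delta_f$, so that $\delta_f\le\lambda s_f$. The definition of the step gives

$$\sum_f\delta_f\,dx_f=-\alpha\,dz\qquad\text{for every displacement that preserves (3).} \tag{6}$$

The new loads are $(1+\beta)\tilde s_f$, where

$$\tilde s_f=\frac{s_f}{1+\Delta_f}=s_f+\delta_f+\frac{\delta_f^2}{s_f-\delta_f}\le s_f+\frac{\max\{\delta_f,0\}}{1-\lambda}. \tag{7}$$

A tilde marks quantities computed from $\tilde s$, and we set $\gamma=\tilde R/R$. The factor $1+\beta$ does not affect ratios of loads.

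### A single step

**5.1 Lemma:** Every step increases $z$. For every $y\in S$,

$$\hat z-z\ge\frac{r\,|z(y)-z|}{4\,\|X^{-1}y-e\|}\qquad(y\ne x).$$

*Proof:* Applied to $\hat x-x$, (6) gives $\alpha(\hat z-z)=\sum_f\Delta_f(\Delta_f-\beta)/(1+\beta)\ge\|\Delta\|^2/2$. Applied to $y-x$, it gives $\alpha|z(y)-z|\le\|\Delta\|\,\|X^{-1}y-e\|$. Divide and use (5). ∎

*Window* $i$ is the range $i-\frac12\le z<i+\frac12$. Its *owner* is the index $j$ with $\bar p_j(i)=0$. A step belongs to the window in which it starts. An iterate is *good* if

$$1\le z\le Z/2,\qquad R\ge H,\qquad L_j\le WR\quad\text{for all }j.$$

The number $W\le\exp(Cm)$ will be fixed in section 6.1, in terms of the numbers $K$ and $g$ below. This is not circular, because $W$ affects only the terms $\nu$ and how large $m$ must be.

A facet is *far* if $x_f\ge\kappa^{m+3}$. Then $s_f\le\kappa^{-m-3}$ and $|\delta_f|\le\kappa^{-2m-7}$. Indeed, either $|\Delta_f|\le1$, or $\beta=0$ and $|\delta_f|=s_f^2|\hat x_f-x_f|$.

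Let $\Omega=\kappa^{-4m}$, and let $D=\max|\delta_{j\sigma\tau}|$. At a good iterate $\Omega/\kappa=\nu R$.

**5.2 Lemma:** The following hold at a good iterate.

(i) The iterate is close to a pattern whose facets have loads at least $R/4$. The facets (4) are far. In each cell other than the owner, the two facets with $\sigma p_j<0$ are far. In an even window, some cell has both facets far on the side with $\tau p_0<0$.

(ii) $D\le3WR$, and there is a number $\mu$ such that

$$\sum_\sigma\delta_{j\sigma\tau}=\tau\mu+\nu D+O(\Omega)=\tau\mu+\nu R\qquad\text{for all }j,\tau. \tag{8}$$

In an even window, $\mu=\nu D+O(\Omega)$.

(iii) A facet with load at least $R/C$ has slack at most $\kappa^{3m}$ along the whole step. Moreover $\hat z-z<2$, and the step does not skip a window.

*Proof:* (i) Choose $\tau$ with $L^\tau\ge R/2$, and in each cell take the facet with the larger load on that side. Lemma 4.2 applies and shows that the facets (4) are far.

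If $j$ is not the owner, then $|p_j|\ge1/3$. For such a cell, the facets with $\sigma p_j<0$ have slack at least $2\kappa_j|p_j|$. In an even window, (3) gives a cell with $q_j\operatorname{sign}(p_0)\ge\kappa_0/(3M)$. Its facets with $\tau p_0<0$ have slack at least $2|q_j|$.

(ii) Use (6) with $dq_j=-dq_l$ and the other variables fixed. This shows that $\sum_{\sigma,\tau}\tau\delta_{j\sigma\tau}$ does not depend on $j$. Call it $2\mu$.

Next take $dw_j=1$, with $dq_1=\kappa_0dp_0$ to preserve (3). The slacks of cell $j$ change by $\kappa_j+O(\kappa\kappa_j)$, and those of the other cells by $O(\kappa\kappa_j)$. The facets (4) are far, so

$$U_j:=\sum_{\sigma,\tau}\delta_{j\sigma\tau}=\nu D+O(\Omega).$$

Since $\delta_f\le s_f$, we have $\sum_{\sigma,\tau}|\delta_{j\sigma\tau}|\le2L_j+|U_j|$. Hence $D\le3WR$, and (8) follows. In an even window, apply (8) to the far side found in (i).

(iii) Such a facet has $\Delta_f\le CW$, so its slack stays below $CW/H\le\kappa^{3m}$. The whole step is therefore close to one pattern. By lemmas 4.1 and 4.2(i), its range of $z$ contains no interval $[i-\frac14,i+\frac14]$ with $i$ an integer. ∎

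Define $E(s,\delta)=\delta^2/(s+|\delta|)$ and

$$G=E(L^+,\mu)+E(L^-,\mu),\qquad K=2/(1-\lambda).$$

**5.3 Lemma:** At a good iterate, $\tilde R\ge R+G+\nu R$. For every cell $j$ other than the owner, $\tilde L_j\le L_j+KG+\nu R$.

*Proof:* The second order term in (7) lies between $E(s_f,\delta_f)$ and $KE(s_f,\delta_f)$. The function $E$ is nonincreasing in $s$ and has Lipschitz constant 1 in each argument. In particular $s+E(s,\delta)$ is nondecreasing in $s$. By the Cauchy-Schwarz inequality $E$ is also subadditive. Thus (8) gives

$$\tilde L_j^\tau\ge L_j^\tau+\tau\mu+E(L_j^\tau,\mu)+\nu R\ge L^\tau+\tau\mu+E(L^\tau,\mu)+\nu R.$$

Minimize over $j$ and add the two sides.

If $j$ is not the owner, each side of cell $j$ has a far facet. The other facet on that side has $s_f=L_j^\tau+\nu R$ and $\delta_f=\tau\mu+\nu R$. Hence $\tilde L_j^\tau\le L_j^\tau+\tau\mu+KE(L^\tau,\mu)+\nu R$. Add the two sides. ∎

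### Even windows

**5.4 Lemma:** Consider consecutive steps from good iterates in one even window, with owner $j$. Over these steps $L_j/R$ grows by a factor at most $\exp(g)$, where $g=Cr$ in case (a) and $g=Cm$ in cases (b) and (c).

*Proof:* We have $\gamma\ge1+\nu$, and by (7),

$$(1+\nu)L_j\le\tilde L_j\le(1+\nu)L_j+CD.$$

In case (a) the last term can be replaced by $CrD$, since the second order term in (7) is $|\delta_f\Delta_f|/(1+\Delta_f)$. It therefore suffices to prove that

$$\sum_{\text{steps}}D/L_j\le C\ \text{ in cases (a), (c)},\qquad\sum_{\text{steps}}D/L_j\le Cm\ \text{ in case (b)}. \tag{9}$$

Let the window be $i$. Call *old* the two facets of cell $j$ whose $\sigma$ is the sign of $\bar p_j$ on $(i-1,i)$, and call the other two *new*. We index them by $(o,\tau)$ and $(n,\tau)$. Let $b$ be the total old load, and let $u=b/L_j$.

Call a step *idle* if $D\le\Omega/\kappa$. Idle steps contribute $\nu$ to (9), and satisfy $\tilde b\le b+C\Omega/\kappa$.

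*Structure of the other steps.* If the step is not idle, lemma 5.2(ii) shows that $\delta$ sums to $\nu D$ on every side of every cell. Outside cell $j$ each side has a far facet, so all $\delta_f=\nu D$ there. Thus $D$ is attained in cell $j$.

Apply (6) with $dz=1$, with each $dw_l$ equal to the slope of $\bar w_l$ on $(i-1,i)$, and with $dq_1=\kappa_0dp_0$. Up to $O(\kappa_0)$, the new slacks change by $-2\kappa_j$, and the only other slacks that change are far. Since $\alpha>0$,

$$\delta_{n,+}+\delta_{n,-}\ge-|\nu|D. \tag{10}$$

By (2), $x_{o,\tau}-x_{n,\tau}$ does not depend on $\tau$. The vector $(1+\beta)\hat x$ has the same property, and its components are $x_f-x_f^2\delta_f$. Hence

$$Q:=x_{n,\tau}^2\delta_{n,\tau}-x_{o,\tau}^2\delta_{o,\tau}$$

does not depend on $\tau$. Writing $Y_\tau=x_{n,\tau}^2+x_{o,\tau}^2$, we obtain

$$\delta_{n,\tau}=Q/Y_\tau+\nu D,\qquad\delta_{o,\tau}=-Q/Y_\tau+\nu D.$$

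Let $*$ denote a side with $\tau q_j\ge0$. Both its slacks are at most the corresponding slacks of the other side. Therefore $|Q|/Y_*=(1+\nu)D$, and (10) forces $Q>0$. In summary,

$$Q\ge Y_*D/2,\quad\delta_{n,*}\ge D/2,\quad\delta_{o,*}\le-D/2,\quad\delta_{o,\pm}\le|\nu|D,\quad s_{o,*}\ge b/2. \tag{11}$$

In particular $D\le2L_j$.

*Steps with $D\le48b$.* By (7) and (11), $s_{o,*}$ falls by at least $\frac12\min\{s_{o,*},|\delta_{o,*}|\}\ge D/192$. The other old load rises by at most $|\nu|D$. So $u$ falls by at least $D/(200L_j)+\nu$.

*Steps with $D>48b$.* Here $\Delta_{o,*}>24$, so we are in case (b) and $\beta=0$. Since $\sqrt{Y_*}\ge1/b>48/D$, for either $\tau$ we have

$$\hat x_{o,\tau}\ge\hat x_{o,\tau}-\hat x_{n,\tau}=Q+x_{o,*}-x_{n,*}\ge\tfrac12Y_*D-\sqrt{Y_*}\ge\frac{D}{3b^2}.$$

Consequently

$$\tilde b\le6b^2/D\le b/8. \tag{12}$$

No step raises $u$ by more than $|\nu|$, and $0<u<1$. The steps with $D\le48b$ thus contribute at most $C$ to (9). This settles cases (a) and (c).

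In case (b), the steps with $D\le L_j/T$ contribute at most 1. Every step not yet accounted for contributes at most 2, so it remains to show that there are $O(m)$ of them.

At such a step $D/2\le|\delta_{o,*}|\le b^2/\kappa$. Thus $b^2\ge\kappa H/(2T)$, and $b$ is more than twice the total $CT\Omega/\kappa$ that idle steps can add. Let $u_1$ be the value of $u$ at the next such step. By (12), and because $L_j$ never falls by a factor 2,

$$u_1\le24ub/D\le\min\{u/2,\ 24Tu^2\}.$$

After $O(m)$ such steps $24Tu\le1/2$, and from then on each of them at least squares $24Tu$. On the other hand, at these steps $u\ge1/L_j\ge(1-\lambda)^T/(3H^2)$. Only $O(m)$ squarings are possible. ∎

### Odd windows

**5.5 Lemma:** Let $i$ be odd. Suppose that the iterates reach window $i+1$ and are good up to and including the first one there. Then the product of $\gamma$ over the steps in window $i$ is at least $1+r/(C\sqrt M)$.

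*Proof:* The sign of $p_0$ differs in windows $i-1$ and $i+1$. By lemma 5.2(i) there is a side $\tau$ such that $\phi=L^\tau/R$ equals $\nu$ in the first of them and $1+\nu$ in the second. By (7), (8) and lemma 5.3, a step multiplies $\phi$ by at most $2/(1-\lambda)$. A step in window $i$ increases $\phi$ by at most $C|\mu|/R+|\nu|$.

Let $k_1$ be the first of these iterations with $\phi>1/2$. Let $k_0$ be the last earlier one with $\phi\le(1-\lambda)/8$. The iterations strictly between $k_0$ and $k_1$ lie in window $i$, and the first of them has $\phi\le1/4$. Summing over them,

$$\sum|\mu|/R\ge1/C. \tag{13}$$

At each of these iterations both $L^+$ and $L^-$ are at least $R/C$. The $2M$ facets with $\sigma p_j>0$ therefore have loads at least $R/C$. By (8) they have $|\Delta_f|\le C|\mu|/R+|\nu|$.

All other facets are far. By lemma 5.2(iii) the step satisfies the hypothesis of lemma 4.2(ii), so these facets have $|\Delta_f|\le\eta+|\nu|$. Since $\|\Delta\|\ge r/2$,

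$$|\mu|/R\ge r/(C\sqrt M). \tag{14}$$

Finally, (8) and $\delta_f\le s_f$ give $|\mu|\le2R$, so that $G\ge\mu^2/(3R)$. By lemma 5.3, $\gamma\ge1+\mu^2/(3R^2)+\nu$. Combine this with (13) and (14), and use $\gamma\ge1+\nu$ for the other steps. ∎

### Counting the steps

*Period* $l$ is the union of the windows $2Nl+1,\dots,2N(l+1)$. The next lemma is needed only to control the factors $1+\beta$.

**5.6 Lemma:** In case (c), consider consecutive steps from good iterates in one period. If $\log R\le\Lambda$ at all these iterates, there are at most $m^{25}\Lambda$ such steps.

*Proof:* An iterate $x$ is a convex combination of at most $n_0$ vertices of $S$. The vertex $y$ of largest weight satisfies $y\le n_0x$. By the choice of $H$, $y$ lies on the face of the pattern in lemma 5.2(i).

At most two patterns occur in each window. By lemma 4.3, the numbers $z(y)$ therefore lie in a set $V$ of size $O(M^3)$. Lemma 5.1 gives

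$$\hat z-z\ge\frac{r}{4n_0^{3/2}}\operatorname{dist}(z,V).$$

Applied to a point with $z(y)=Z$, the same lemma gives $\hat z-z\ge\exp(-2\Lambda)$. Here we use $s_f\le W\exp(\Lambda)$ and $\Lambda\ge\log H$.

Classify the iterates by the nearest point of $V$, the side of it on which they lie, and the dyadic range of their distance to it. There are $O(\Lambda)$ ranges between $\exp(-2\Lambda)$ and $Z$, and one further class for smaller distances. Each class holds $O(n_0^{3/2}/r)$ iterates. The total is $O(M^{9/2}m\Lambda)\le m^{25}\Lambda$. ∎

## 6. Convergence of the algorithms

### 6.1. Proof of Theorem 3.2

Take $g$ from lemma 5.4, with $g\ge1$ in cases (b) and (c). Define

$$W=11K\exp(2g)/r,$$

which is at most $\exp(Cm)$. We prove by induction that $x^0,\dots,x^T$ are good. This proves the theorem, because a good iterate has cost $Z-z\ge Z/2$.

The starting point is good. Suppose that all iterates before $x^k$ are good, where $k\le T$. Lemma 5.2(iii) gives $z\le1+2T\le Z/2$ at $x^k$. It remains to check the two conditions on the loads.

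In a completed period, lemma 5.5 applies to at least $N-1$ odd windows. Since $M\le2N$, the product of $\gamma$ over these windows is at least

$$\exp(r\sqrt N/C)\ge\exp(g+2r). \tag{15}$$

In case (a) this inequality holds because $g=Cr$ and $N\ge m$. In the other cases it holds because $r\sqrt N=m^{3/2}$ and $g=Cm$. Over any set of steps the product of $\gamma$ is at least $1+\nu$.

*The loads remain balanced.* Fix a cell $j$ and put $\psi=\max\{0,\,L_j/R-K\}$. At a step in a window not owned by $j$, lemma 5.3 gives

$$\tilde L_j-K\tilde R\le L_j-KR+\nu R.$$

So $\psi$ is replaced by at most $\psi/\gamma+|\nu|$.

Cell $j$ owns at most one window in a period. By lemma 5.4, that window replaces $\psi$ by at most $\exp(g)(\psi+K)$.

Let $\psi_0$ be the value of $\psi$ at the start of a period. Let $\Gamma$ be the product of $\gamma$ over the steps made so far in the period, outside the window owned by $j$. After any step of the period,

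$$\psi\le\exp(g)\,\psi_0/\Gamma+2K\exp(g). \tag{16}$$

Initially $\psi=0$. At the end of a period $\Gamma\ge\exp(g+r)$ by (15). Since $\exp(-r)\le1-r/2$, the bound $\psi_0\le4K\exp(g)/r$ passes from each period to the next. At all times $\Gamma\ge1/2$, so (16) gives $L_j/R\le\psi+K\le W$ at $x^k$.

*The loads remain large.* Each step multiplies $R$ by $(1+\beta)\gamma$. In cases (a) and (b), $\beta=0$, and hence $R\ge H^2$ throughout.

In case (c) we show that $\log R\ge2\log H$ at the start of every period. This holds initially. Assume it for some period, and let $\Lambda$ be the largest value of $\log R$ from which a step of that period has started so far. By lemma 5.6, the factors $1+\beta$ in these steps reduce $\log R$ by a total of at most

$$2\eta\,m^{25}\Lambda=\frac{\Lambda}{8\log H}.$$

After these steps, therefore,

$$\log R\ge\Lambda-\frac{\Lambda}{8\log H}-1\ge\Lambda/2\ge\log H.$$

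Now suppose that the period is complete. If $\Lambda\ge4\log H$, the same inequality gives $\log R\ge2\log H$. Otherwise the loss is at most $1/2$, while $\sum\log\gamma\ge1$ by (15). Then $R$ ends the period larger than it began.

Thus $R\ge H$ at $x^k$, and the induction is complete. ∎

### 6.2. Proof of Theorem 3.3

Let $\zeta$ and $h$ be as in lemma 2.1, and let $\hat x$ be the next iterate. Since $(c_p-\zeta a_p)'(e+h)=0$ and $a_p'h\ge-\rho$,

$$c'\hat x-\zeta=\frac{(1-\theta)(c'x-\zeta)}{1+\theta a_p'h}\le\bigl(1-\theta(1-\rho)\bigr)(c'x-\zeta). \tag{17}$$

As $c'x>\zeta$, the cost decreases strictly.

Put $y=(1-\varepsilon/2)\bar x+(\varepsilon/2)x^0$, and define

$$\Psi(x)=n\log\Bigl(\frac1n\sum_j\frac{y_j}{x_j}\Bigr)-\sum_j\log\frac{y_j}{x_j}.$$

The algorithm does not use this function. It is constant on rays, so conical projection does not change it. It is nonnegative by the inequality of the means. With $\ell=\log(2B/\varepsilon)$, we have $\Psi(x^0)\le n\ell$.

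Writing $v=X^{-1}y$ and using $e'h=-\rho^2$, we obtain

$$\Psi(\hat x)-\Psi(x)\le n\log\frac{\sum_jv_j/(1+\theta h_j)}{\sum_jv_j}-\theta\rho^2. \tag{18}$$

The last term is the contribution of the cone. Spherical steps satisfy no corresponding identity for $e'h$. We distinguish two kinds of iteration.

*First kind: $\zeta\ge c'y$.* Then $(c_p-\zeta a_p)'v=c'y-\zeta\le0$, and so $v'h\ge0$. Since $1/(1+t)\le1-t+2t^2$ for $|t|\le1/2$, the quotient in (18) is at most $1+2\theta^2\rho^2$. Thus $\Psi$ falls by at least

$$\theta\rho^2-2n\theta^2\rho^2=\frac{\rho^2}{8n}.$$

*Second kind: $\zeta<c'y$.* By (17), the cost falls by at least $\theta(1-\rho)(c'x-c'y)$. By (18), $\Psi$ rises by at most $-n\log(1-\theta\rho)\le\rho/2$.

Suppose that $x^k$ does not have the required precision. Let $k_1$ and $k_2$ count the earlier iterations of each kind. Then $c'x^k-c'y>(\varepsilon/2)(c'x^0-c'y)$, and therefore

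$$k_2<\frac{4n\ell}{1-\rho}.$$

Since $\Psi(x^k)\ge0$,

$$k_1\le\frac{8n}{\rho^2}\Bigl(n\ell+\frac{\rho k_2}{2}\Bigr)\le\frac{16\,n^2\ell}{\rho^2(1-\rho)}.$$

Hence $k=k_1+k_2<20n^2\ell/(\rho^2(1-\rho))$. ∎

## 7. Conclusions

The two theorems give the following picture of cost descent from an arbitrary interior point.

(i) Affine scaling is not polynomial for any fixed radius below one, or for any fixed fraction of the step to the boundary.

(ii) Replacing the sphere by its cone does not help while the steps have constant length. For such steps the assessment in [8] is correct.

(iii) With the fraction $1/(4n)$, cost minimization in the conical region is polynomial, so a barrier is not indispensable. The identity $e'h=-\rho^2$ gives a gain of first order in the step, which outweighs the second order error when the step is short.

Two questions remain open here. Our starting points lie exponentially close to the boundary, and we prove no lower bound for runs started at the analytic center. Also, the conical lower bound covers step lengths down to a small negative power of $n$, while the polynomial bound uses length of order $1/n$. We do not know where the transition occurs.

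## References

[1] X. Allamigeon, P. Benchimol, S. Gaubert, M. Joswig, "Log-Barrier Interior Point Methods Are Not Strongly Polynomial", SIAM Journal on Applied Algebra and Geometry 2 (2018) 140-178.

[2] K. Anstreicher, "A Monotonic Projective Algorithm for Fractional Linear Programming", Algorithmica 1 (1986) 483-498.

[3] E. Barnes, "A Variation on Karmarkar's Algorithm for Solving Linear Programming Problems", Mathematical Programming 36 (1986) 174-182.

[4] A. Ben-Tal, A. Nemirovski, "On Polyhedral Approximations of the Second-Order Cone", Mathematics of Operations Research 26 (2001) 193-205.

[5] I. Dikin, "Iterative Solution of Problems of Linear and Quadratic Programming", Soviet Mathematics Doklady 8 (1967) 674-675.

[6] Y. Disser, O. Friedmann, A. Hopp, "An Exponential Lower Bound for Zadeh's Pivot Rule", Mathematical Programming 199 (2023) 865-936.

[7] P. Eggermont, "Multiplicative Iterative Algorithms for Convex Programming", Linear Algebra and its Applications 130 (1990) 25-42.

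[8] C. Gonzaga, "Conical Projection Algorithms for Linear Programming", Memorandum UCB/ERL M87/11, Electronics Research Laboratory, University of California, Berkeley, 1987.

[9] B. Jansen, C. Roos, T. Terlaky, "A Polynomial Primal-Dual Dikin-Type Algorithm for Linear Programming", Mathematics of Operations Research 21 (1996) 341-353.

[10] N. Karmarkar, "A New Polynomial-Time Algorithm for Linear Programming", Combinatorica 4 (1984) 373-395.

[11] W. Mascarenhas, "The Affine Scaling Algorithm Fails for Stepsize 0.999", SIAM Journal on Optimization 7 (1997) 34-46.

[12] N. Megiddo, M. Shub, "Boundary Behavior of Interior Point Algorithms in Linear Programming", Mathematics of Operations Research 14 (1989) 97-146.

[13] R. Monteiro, I. Adler, M. Resende, "A Polynomial-Time Primal-Dual Affine Scaling Algorithm for Linear and Convex Quadratic Programming and Its Power Series Extension", Mathematics of Operations Research 15 (1990) 191-214.

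[14] M. Padberg, "Solution of a Nonlinear Programming Problem Arising in the Projective Method for Linear Programming", Manuscript, New York University, 1985.

[15] S. Pal, T.-K. L. Wong, "Exponentially Concave Functions and a New Information Geometry", Annals of Probability 46 (2018) 1070-1113.

[16] T. Tsuchiya, M. Muramatsu, "Global Convergence of a Long-Step Affine Scaling Algorithm for Degenerate Linear Programming Problems", SIAM Journal on Optimization 5 (1995) 525-551.

[17] R. Vanderbei, M. Meketon, B. Freedman, "A Modification of Karmarkar's Linear Programming Algorithm", Algorithmica 1 (1986) 395-407.
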